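\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cP}{\mathcal{P}}

\title{One Bit of Memory Suffices for Adversarial Adaptive Control of Scalar Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a controller must remember in order to stabilize an unknown scalar linear system under adversarial disturbances. The pole and the input gain lie in a known compact set on which the gain does not vanish. We construct a time-invariant controller with a single bit of memory, and no clock, that is exponentially input-to-state stabilizing however large the set is. Its overshoot and disturbance gain are polynomial, of very large degree, in the size of the pole and the spread of the input gain. For convex sets this determines the required memory exactly: zero bits if one linear gain stabilizes the whole set, and one bit otherwise. If only a bounded peak is wanted, and bounds on the initial state and the disturbance are known, a smooth static feedback is enough. We also bound the price of small memory. For a known gain, a pole in $[-\Delta,\Delta]$, unit disturbance bound and unit initial state, every controller with $S\le\Delta$ memory states has a worst-case peak of order at least $\Delta^2/(S\log(4\Delta/S))$. This is tight up to the logarithm when $S\ge\Delta^{2/3}$.
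\end{abstract}

\section{Introduction}
An adaptive controller keeps a record of its past, such as a parameter estimate, a set of consistent models or the index of a candidate gain. Ho, Matni and Doyle \cite{HMD} studied the scalar system $x_{n+1}=ax_n+bu_n+w_n$ with bounded adversarial disturbances and $(a,b)$ in a known polytope. They called the polytope \emph{strongly stabilizable} if one linear gain stabilizes all of it, and showed that otherwise every linear gain has an infinite worst-case peak. For general polytopes they gave a passive-aggressive controller, which stores the set of parameters consistent with the data. Ho \cite{Ho26} later proved that for $b=1$, $|a|\le\Delta$, $|w_n|\le1$ and $x_0=0$ the optimal peak is $1+\Delta$, again with a controller that stores the consistent set. These results leave open how much of that record is needed once strong stabilizability fails.

To our knowledge, earlier time-invariant controllers that are exponentially stabilizing for uncertainty of arbitrary size all carry real-valued internal states. Miller \cite{Miller} obtains linear-like convolution bounds with a projection estimator. The closest work is that of Shakouri, Heidema and van Waarde \cite{SHW}. They show that robust stabilization of discrete-time linear systems in general requires nonlinear dynamic feedback, and give a switching law, not restricted to scalar systems, whose internal state can be reduced to one real number. For a nonparametric scalar class, Yao \cite{Yao} shows that six data records and five auxiliary real numbers suffice.

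Three other lines of work are related. Ho-Mock-Qai and Dayawansa \cite{HD} use nonlinear and time-varying state feedback to stabilize several continuous-time systems simultaneously. Data-rate theorems such as \cite{KPRS} count the bits transmitted per step, whereas we count the bits stored. Finally, the idea that a controller without memory can send information to its successor through the plant goes back to Witsenhausen \cite{Wit}, and our construction relies on it.

Our main contribution is that, for scalar systems, the whole internal state can be one bit. For every compact uncertainty set with $b\neq0$, we construct a two-state controller that satisfies a convolution bound of the type in \cite{Miller}, with polynomial constants. The bit stores no estimate. The parameters are held in the plant state, and the difficulty is that anything written there is distorted by the very parameters being stored. We overcome this with power-law feedbacks under which the plant carries out Newton's iteration, so that the accuracy of the stored information grows much faster than the size of the state. We complement the construction with lower bounds on the peak of finite-memory controllers.

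Section II defines the problem. Section III shows that for convex sets, static feedback can recover from all initial states only under strong stabilizability. Section IV constructs a fixed sequence of static maps that contracts every admissible system, and Section V runs this sequence with one bit. Section VI studies the trade-off between memory and peak, and Section VII concludes.

\section{System and Problem Definition}
\subsection{System Dynamics}
The system is
\begin{equation}\label{eq:dyn}
x_{n+1}=ax_n+bu_n+w_n,\qquad (a,b)\in\cP_0,
\end{equation}
where $a,b$ are unknown constants and $\cP_0\subset\mathbb R^2$ is a known nonempty compact set on which $b\ne0$. Convexity is assumed only where stated, so the sign of $b$ may be unknown. We measure the size of $\cP_0$ by
\[
\kappa:=2+\max_{\cP_0}|a|+\frac{\max_{\cP_0}|b|}{\min_{\cP_0}|b|}.
\]
After rescaling $u$ we may assume $|a|\le\kappa$ and $1\le|b|\le\kappa$. As in \cite{HMD}, the \emph{stability margin} is
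\[
\lambda(\cP_0):=\min_k\max_{(a,b)\in\cP_0}|a+bk|,
\]
and $\cP_0$ is \emph{strongly stabilizable} if $\lambda(\cP_0)<1$. We write $x\vee y=\max\{x,y\}$. The letter $C$ denotes an absolute constant that may change from one statement to the next.

\subsection{Controllers with Finite Memory}
\begin{defn}
An \emph{$S$-state controller} is a pair of maps $f,g$, which may depend on $\cP_0$, acting by
\[
u_n=f(s_n,x_n),\qquad s_{n+1}=g(s_n,x_n)\in\{0,\dots,S-1\}.
\]
Unless stated otherwise, $s_0=0$. The controller is \emph{static} if $S=1$, and has \emph{one bit} of memory if $S=2$.
\end{defn}
The maps need not be continuous. They do not depend on $n$, so any clock must be paid for in memory states.

\subsection{Problem Statement}
Fix a disturbance bound $\eta>0$. The controller of \cite{HMD} has two purposes: it bounds the peak of the state, and it brings large states back to a fixed neighborhood of the origin. We study both under a memory constraint.

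\begin{defn}
Let $V_S(x_0,\cP_0)$ be the infimum, over $S$-state controllers, of the worst-case peak
\[
\sup_{(a,b)\in\cP_0}\ \sup_{\|w\|_\infty\le\eta}\ \sup_{n\ge1}|x_n|.
\]
A controller is \emph{recovering} if there is $R<\infty$ such that $\limsup_n|x_n|\le R$ for all $x_0\in\mathbb R$, $(a,b)\in\cP_0$ and $\|w\|_\infty\le\eta$.
\end{defn}
We seek the least $S$ that admits a recovering controller, and bounds on $V_S$.

\section{Static State-Feedback and Strongly Stabilizable Uncertainty Sets}
If $\lambda(\cP_0)<1$, the minimizing linear gain gives $|x_{n+1}|\le\lambda(\cP_0)|x_n|+\eta$ and is recovering \cite{HMD}. For convex sets, nonlinearity does not move this threshold. That static feedback is insufficient in general is known \cite{SHW}; we include a short proof of the scalar statement that we need.

\begin{lem}\label{lem:zero}
If $\cP_0$ is convex and $\lambda(\cP_0)\ge1$, then no static controller is recovering, even when $w=0$.
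\end{lem}
\begin{proof}
By convexity $b$ has one sign, say $b>0$. Let $\underline\mu(k)$ and $\overline\mu(k)$ be the minimum and maximum of $a+bk$ over $\cP_0$. Both are continuous increasing bijections of $\mathbb R$. Define $k_*$ by $\overline\mu(k_*)=1$. Then $\underline\mu(k_*)\le-1$, since otherwise a slightly smaller gain would give $\lambda(\cP_0)<1$. Pick $(a_*,b_*)\in\cP_0$ with $a_*+b_*k_*\le-1$.

Fix a feedback $u=f(x)$ and any $R>0$, and put $k(x)=f(x)/x$ for $|x|\ge R$. If $\underline\mu(k(x))\le1\le\overline\mu(k(x))$ for one such $x$, then by convexity $x$ is an equilibrium of some system in $\cP_0$. Otherwise every such $x$ has either $\underline\mu(k(x))>1$ or $k(x)<k_*$, and hence $|a_*+b_*k(x)|>1$. In both cases some trajectory satisfies $|x_n|\ge R$ for all $n$.
\end{proof}

\section{A Contracting Sweep for General Uncertainty Sets}\label{sec:sweep}
We construct static maps $f_0,\dots,f_{N-1}$ which, applied in order, shrink $[-1,1]$ by a large factor for every system in the box
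\[
\mathcal B:=\{(a,b):|a|\le\kappa,\ 1\le b\le\kappa\}.
\]
We call this sequence a \emph{sweep}. Its intermediate states have widely separated magnitudes, so the position in the sweep can be read from the state.

\subsection{Constants and Notation}
Set
\[
q=65,\qquad J=12,\qquad E=2q(J+1)=1690,\qquad N=q(J+1)+1=846.
\]
These values are chosen so that
\begin{equation}\label{eq:numbers}
2E+4\le 2^J\le q(q-1).
\end{equation}
Also put $L=qE+2$ and $D=LN+E+3$.

The construction has one large parameter $k$. In this section and the next, $X=O(Y)$ means that, for some absolute $C$, we have $|X|\le\kappa^CY$ for all $k\ge\kappa^C$ and all $(a,b)\in\mathcal B$. We write $X\asymp Y$ if $X,Y>0$, $X=O(Y)$ and $Y=O(X)$. ``For large $k$'' means for all $k\ge\kappa^C$. Since $\kappa\ge3$, this notation absorbs absolute constants.

\subsection{Power-Law Feedback}
Let $f_0(x)=k$ and, for $x>0$,
\begin{equation}\label{eq:fi}
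f_i(x)=k\left(x+\gamma_i x^{1-q}\right),\qquad 1\le i\le N-1,
\end{equation}
with coefficients $\gamma_i$ given below. Write $F_i(x)=ax+bf_i(x)$ for the closed-loop maps. For the analysis, introduce
\[
\alpha=a+bk\asymp k,\qquad \beta=(bk/\alpha)^{1/q}=1+O(1/k).
\]
Since $bk=\alpha\beta^q$, for $i\ge1$ and $\xi>0$ we have
\begin{equation}\label{eq:conj}
F_i(\beta\xi)=\beta\alpha\left(\xi+\gamma_i\xi^{1-q}\right).
\end{equation}
Thus in the coordinate $\xi=x/\beta$ only one unknown, $\alpha$, remains. The number $\beta$ depends only on $a/b$. If the state can be steered to a known multiple of $\beta$, then the deadbeat gain $-a/b$ can be read from it. The next lemma, proved in the Appendix, will remove the dependence on $\alpha$ to high order.

\begin{lem}[Cancellation]\label{lem:cancel}
There are real numbers $\nu_1,\dots,\nu_{q-2}$, depending only on $q$, with the following property. Let $\Psi(y,\delta)$ be the result of applying first $y\mapsto y^{1-q}+\delta y$ and then the maps $y\mapsto y+\nu_j\delta^jy^{1-q}$ for $j=q-2,q-3,\dots,1$. Then, in a neighborhood of $(y,\delta)=(1,0)$,
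\[
|\Psi(y,\delta)-1|\le C\left(|y-1|+|\delta|^{q-1}\right).
\]
\end{lem}

Divide the steps $1,\dots,N-1$ into rounds by writing $i=1+qm+t$, with $0\le m\le J$ and $0\le t\le q-1$. Put $j=q-1-t$ and
\[
U=k^{2q},\qquad \sigma_m=\Big(\frac{qU}{q-1}\Big)^m,\qquad \tau_m=U\sigma_m,\qquad \delta=\frac{\alpha^q}{U}\asymp k^{-q}.
\]
The following table defines the coefficients $\gamma_i$, nominal states $\bar x_i$ and normalized maps $\phi_i$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
\text{step}&\gamma_i&\bar x_i&\phi_i(y)\\\hline
t=0&U\sigma_m^q&\beta\sigma_m\alpha&y^{1-q}+\delta y\\
1\le t\le q-2&\nu_j\tau_m^qU^{-j}&\beta\tau_m\alpha^{-j}&y+\nu_j\delta^jy^{1-q}\\
t=q-1,\ m<J&\tau_m^q/(q-1)&\beta\tau_m&\big((q-1)y+y^{1-q}\big)/q\\
t=q-1,\ m=J&-\tau_J^q&\beta\tau_J&y-y^{1-q}
\end{array}
\]
The coefficients $\gamma_i$ do not depend on $(a,b)$. Set $\bar x_N=\beta\alpha\tau_J$. Substituting each row into \eqref{eq:conj} gives
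\begin{equation}\label{eq:norm}
F_i(\bar x_iy)=\bar x_{i+1}\phi_i(y),\qquad y>0,\quad 1\le i\le N-1.
\end{equation}
The map in the third row is Newton's iteration for $y^q=1$.

For $1\le i\le N-1$ we have $\bar x_i\asymp k^{e_i}$, where $e_i=2qm+1$ if $t=0$ and $e_i=2q(m+1)-j$ if $t\ge1$. These exponents are integers, and
\begin{equation}\label{eq:exps}
1=e_1<e_2<\dots<e_{N-1}=E.
\end{equation}

\subsection{Contraction}
Each round adds $2q$ to the exponent of the state and doubles the exponent of its relative accuracy. By the last round the accuracy outweighs the size.

\begin{thm}[Sweep]\label{thm:sweep}
For large $k$ there are compact intervals $I_i\subset(k^{e_i-1/2},k^{e_i+1/2})$, $1\le i\le N-1$, depending only on $k$ and $\kappa$, such that the following hold for all $(a,b)\in\mathcal B$.
\begin{enumerate}[(i)]
\item If $|x_0|\le1$ and $x_{i+1}=F_i(x_i)+w_i$ with $|w_i|\le k^{-D}$, then $x_i\in I_i$ for $1\le i\le N-1$, and $|x_N|\le k^{-E-1}$.
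\item If $1\le i\le N-2$, $x\in I_i$ and $|w|\le1$, then $F_i(x)+w\in(k^{e_{i+1}-1/2},k^{e_{i+1}+1/2})$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $z_i$ be the trajectory from $x_0$ without disturbances, and put $y_i=z_i/\bar x_i$. We claim that $y=1+O(k^{-2^m})$ at the first step of round $m$. For $m=0$,
\[
y_1=\frac{bk+ax_0}{\beta\alpha}=1+O(1/k).
\]
Suppose the claim holds for round $m$. By \eqref{eq:norm}, all values of $y$ within the round are $1+O(1/k)$. Its first $q-1$ normalized maps compose to $\Psi(\cdot,\delta)$. By Lemma \ref{lem:cancel} and \eqref{eq:numbers}, the value at $t=q-1$ is therefore
\[
y=1+O\big(k^{-2^m}+k^{-q(q-1)}\big)=1+O\big(k^{-2^m}\big).
\]
If $m<J$, the next map has $\phi_i(1)=1$ and $\phi_i'(1)=0$. It squares the error, which proves the claim for round $m+1$. If $m=J$, the next map vanishes at $1$, so
\[
z_N=O\big(k^{E+1-2^J}\big)=O(k^{-E-3}).
\]

We have also shown that $z_i\asymp k^{e_i}$ for $1\le i\le N-1$. Hence there is $M=\kappa^{C}\ge2$, independent of $k$, such that $2k^{e_i}/M\le z_i\le Mk^{e_i}/2$. Define $I_i=[k^{e_i}/M,\,Mk^{e_i}]$. For large $k$, this interval lies in $(k^{e_i-1/2},k^{e_i+1/2})$ and contains $[z_i-1,z_i+1]$.

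We now add the disturbances. Since $\gamma_i=O(k^{qE})$, for large $k$ we have $|F_i'(x)|\le k^L$ for all $x\ge1$ and $i\ge1$. Also $|x_1-z_1|\le k^{-D}$. Induction gives, for $1\le i\le N$,
\[
|x_i-z_i|\le i\,k^{L(i-1)-D}\le Nk^{-E-3}\le1.
\]
At each step with $i<N$ this bound places $x_i$ in $I_i$, so the derivative bound applies at the next step. Finally $x_N=O(k^{-E-3})$, which proves (i) for large $k$.

For (ii), $x\in I_i$ implies $y=x/\bar x_i\asymp1$. In the first and third rows of the table, $\phi_i(y)$ is a sum of positive terms, each $O(1)$ and at least one $\asymp1$. In the second row, $\phi_i(y)=y+O(k^{-q})$. So $\phi_i(y)\asymp1$ in all three cases, and \eqref{eq:norm} gives $F_i(x)+w\asymp k^{e_{i+1}}$.
\end{proof}

A first consequence is that the infinite peak found in \cite{HMD} for $\lambda(\cP_0)\ge1$ is specific to linear feedback.

\begin{coro}[Bounded peak without memory]\label{cor:static}
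For every $\cP_0$ and every $r\ge\eta$ there is a smooth static controller such that $\|x\|_\infty\le\kappa^Cr$ whenever $(a,b)\in\cP_0$, $|x_0|\le r$ and $\|w\|_\infty\le\eta$. In particular, $V_1(x_0,\cP_0)\le\kappa^C(|x_0|\vee\eta)$.
\end{coro}
\begin{proof}
Take $k$ to be a large enough absolute power of $\kappa$, and let $c=k^Dr$. Put $f(x)=ck$ for $|x|\le c$, and $f(x)=cf_i(|x|/c)$ for $|x|\in cI_i$. These are finitely many disjoint compact intervals by \eqref{eq:exps}, so $f$ extends smoothly to $\mathbb R$.

The sequence $\operatorname{sgn}(b)x_n/c$ follows the system $(a,|b|)\in\mathcal B$ with input $u_n/c$ and disturbance at most $k^{-D}$. By Theorem \ref{thm:sweep}(i) it visits $I_1,\dots,I_{N-1}$, returns to $[-1,1]$, and repeats. Thus $|x_n|\le ck^{E+1}$.
\end{proof}

\section{One-Bit Feedback Controller}
To recover from arbitrary states, we place a copy of the sweep at every scale $c$ in
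\[
\mathcal C:=\{k^{El}:l\in\mathbb Z\}.
\]
We call the intervals $cI_i$ \emph{cells}. On the cell $k^{El}I_i$, the integer nearest to $\log_kx$ is $El+e_i$. By \eqref{eq:exps} this integer determines $l$ and $i$, so the cells are disjoint.

The last step of a sweep may land in a cell of a smaller scale, where the state would be mistaken for a valid message. The bit prevents this by recording whether a sweep is in progress.

\begin{defn}\label{def:ctrl}
The \emph{one-bit controller} chooses the input $u$ and the next bit $s^+$ as follows.
\begin{enumerate}[(a)]
\item If $s=0$ and $x\ne0$, let $c$ be the least element of $\mathcal C$ with $c\ge|x|$. Set $u=ck$ and $s^+=1$.
\item If $s=1$ and $|x|$ lies in a cell $cI_i$, set $u=cf_i(|x|/c)$. Set $s^+=1$ if $i<N-1$, and $s^+=0$ if $i=N-1$.
\item In all other cases set $u=0$ and $s^+=0$.
\end{enumerate}
\end{defn}

\begin{thm}[One bit suffices]\label{thm:main}
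There are absolute constants $C_0,C$ such that, with $k=\kappa^{C_0}$, the one-bit controller satisfies
\begin{equation}\label{eq:iss}
|x_n|\le\kappa^C\Big(2^{-n}|x_0|+\sum_{l=0}^{n-1}2^{-(n-1-l)}|w_l|\Big),\qquad n\ge0,
\end{equation}
for every $(a,b)\in\cP_0$, every $x_0\in\mathbb R$, both values of $s_0$ and every real sequence $w$.
\end{thm}
\begin{proof}
In rule (a), $|u|\le k^{E+1}|x|$. In rule (b), $|u|\le k(1+|\gamma_i|)|x|$. Hence, for large $k$, $|ax+bu|\le(k^L-1)|x|$, and so
\begin{equation}\label{eq:growth}
|x_{n+1}|\le k^L(|x_n|\vee|w_n|).
\end{equation}
Choose $C_0$ so that \eqref{eq:growth} and Theorem \ref{thm:sweep} hold and $k\ge4^N$. Put $p=2LN+1$ and $H=(p+1)N$. Fix a time $T$, and let $W=\max_{T\le n<T+H}|w_n|$. We show that
\begin{equation}\label{eq:window}
|x_{T+H}|\le 2^{-H}|x_T|\ \vee\ k^{LH+D}W.
\end{equation}
If $|x_n|\le k^DW$ for some $n\in[T,T+H]$, this follows from \eqref{eq:growth}. So assume that $|x_n|>k^DW$ throughout the window.

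\emph{The bit equals $0$ at some time in $[T,T+N]$.} Suppose that $s_n=1$ and $|x_n|\in cI_i$ with $i\le N-2$. Then $c\ge k^{-E-1}|x_n|\ge W$, and
\[
\operatorname{sgn}(b)\frac{x_{n+1}}c=a'\frac{|x_n|}c+|b|f_i\Big(\frac{|x_n|}c\Big)+\operatorname{sgn}(b)\frac{w_n}c,\qquad a'=a\operatorname{sgn}(bx_n).
\]
Since $(a',|b|)\in\mathcal B$, Theorem \ref{thm:sweep}(ii) shows that $|x_{n+1}|$ lies either in $cI_{i+1}$ or in no cell. Thus the cell index increases until it reaches $N-1$ or the state leaves the cells. Either event resets the bit, and this takes at most $N$ steps.

\emph{Every subsequent sweep contracts.} Suppose that $s_n=0$ and $T\le n\le T+H-N$. Rule (a) selects $c$ with $k^DW<|x_n|\le c<k^E|x_n|$. Apply Theorem \ref{thm:sweep}(i) to the sequence $\operatorname{sgn}(b)x_{n+i}/c$ and the system $(a,|b|)$. The controller runs through $f_0,\dots,f_{N-1}$ at scale $c$, and ends with
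\[
s_{n+N}=0,\qquad |x_{n+N}|\le ck^{-E-1}\le|x_n|/k.
\]

The window therefore contains $p$ complete sweeps. Each of its other $N$ steps multiplies $|x|$ by at most $k^L$. Hence
\[
|x_{T+H}|\le k^{LN-p}|x_T|=k^{-(p+1)/2}|x_T|\le2^{-H}|x_T|,
\]
which proves \eqref{eq:window}.

Finally, write $n=T_0+rH$ with $0\le T_0<H$. Bound $|x_{T_0}|$ by \eqref{eq:growth}, and apply \eqref{eq:window} $r$ times. This gives \eqref{eq:iss} with the constant $2^Hk^{LH+D}\le\kappa^C$.
\end{proof}

Combining this with Section III answers the first question of Section II.

\begin{coro}
For convex $\cP_0$, the least number of states of a recovering controller is $1$ if $\lambda(\cP_0)<1$, and $2$ if $\lambda(\cP_0)\ge1$.
\end{coro}

The one-bit controller does not use $\eta$, and \eqref{eq:iss} gives a finite gain from $w$ to $x$ in every $l_p$ norm. It also does not rely on exact measurements. If it observes $x_n+v_n$, then that signal obeys \eqref{eq:dyn} with disturbance $w_n+v_{n+1}-av_n$, and \eqref{eq:iss} applies to it.

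\section{The Price of Small Memory}
We now consider the benchmark of \cite{Ho26},
\[
\cP_\Delta:=[-\Delta,\Delta]\times\{1\},\qquad \eta=1,
\]
for which unrestricted memory gives the peak $1+\Delta$ from rest. The lower bounds below also hold for every uncertainty set containing $\cP_\Delta$.

\subsection{Lower Bounds}
The static controller of Corollary \ref{cor:static} pushes the state away from the origin on purpose. For continuous static feedback, leaving the origin alone is exponentially worse.

\begin{lem}
If $u=f(x)$ is continuous and $f(0)=0$, then its worst-case peak $R$ on $\cP_\Delta$ from $x_0=0$ is at least $2^{\Delta/4-2}$.
\end{lem}
\begin{proof}
Assume $R<\infty$ and fix $a$. The states reachable at a given time form an interval containing $0$, so all reachable states form an interval $X\supseteq[-1,1]$. Choose the integer $l$ with $2^l<\sup_{x\in X}|x|\le2^{l+1}$. Then $-1\le l<\log_2R$. One of the points $x=\pm2^l$ lies in $X$, and so does its image $ax+f(x)$. Hence $|a+f(x)/x|\le2$. It follows that $[-\Delta,\Delta]$ is covered by at most $2(\log_2R+2)$ intervals of length $4$.
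\end{proof}

For arbitrary controllers, we use the fact that systems with very different poles cannot share both a large plant state and a memory state.

\begin{thm}\label{thm:lower}
If $1\le S\le\Delta$, and either $x_0=0$ or $|x_0|\ge1$, then
\[
V_S(x_0,\cP_\Delta)\ge\frac{\Delta^2}{64\,S\ln(4\Delta/S)}.
\]
\end{thm}
\begin{proof}
Fix an $S$-state controller with worst-case peak $R<\infty$. Some pair $(s,x)$ with $|x|\ge1$ is reachable for every $a$. If $|x_0|\ge1$, take the initial pair. If $x_0=0$, take the pair at time $1$ for a suitable $w_0=\pm1$. Put $u=f(s,x)$ and $s'=g(s,x)$. The choices $a=\pm\Delta$ show that $R\ge\Delta$. This proves the claim if $\Delta<20$, so assume $\Delta\ge20$.

Let $A$ be the set of multiples $\theta$ of $4$ in $[-\Delta+1,\Delta-1]$ with $|\theta+u/x|\ge\Delta/2$. Then $|A|\ge\Delta/4-5/2\ge\Delta/8$. Put $y_\theta=\theta x+u$. For $\theta\in A$, every $a$ with $|a-\theta|\le1/|x|$ is admissible and reaches $(s',y_\theta)$ under the disturbance $(\theta-a)x$. By pigeonhole, $g(s',y_\theta)$ takes a common value $s''$ on a subset $A'\subseteq A$ with $|A'|\ge\Delta/(8S)$.

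Fix $\theta\in A'$ and let the next disturbance be zero. As $a$ ranges over $|a-\theta|\le1/|x|$, the next state $ay_\theta+f(s',y_\theta)$ fills an interval of length $2|y_\theta|/|x|\ge\Delta$ inside $[-R,R]$. Let $Z_\theta$ be the part of this interval outside $(-\Delta/4,\Delta/4)$. Its measure is at least $\Delta/2$.

If $z\in Z_\theta$, some $a$ within distance $1$ of $\theta$ reaches $(s'',z)$, and so $|az+f(s'',z)|\le R$. Therefore
\[
\Big|\theta+\frac{f(s'',z)}z\Big|\le\frac R{|z|}+1.
\]
A given $z$ thus belongs to at most $R/(2|z|)+3/2\le2R/|z|$ of the sets $Z_\theta$. Integrating over $\Delta/4\le|z|\le R$ gives
\[
\frac{\Delta}{8S}\cdot\frac\Delta2\le4R\ln\frac{4R}\Delta.
\]
If $R\le\Delta^2/S$, the logarithm is at most $\ln(4\Delta/S)$ and the claim follows. If $R>\Delta^2/S$, the claim is immediate.
\end{proof}

In particular, a bounded number of bits nearly squares the optimal peak, and the exponent $C$ in \eqref{eq:iss} cannot be less than $2$ for any one-bit controller.

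\subsection{A Matching Controller}
The following static law keeps the pole stored in the plant state indefinitely, despite the disturbance.

\begin{lem}\label{lem:hold}
Let $d\ge6$ and $c=250d^2$. Consider $x^+=\theta x+v(x)+w$ with $\theta\in[d,2d]$, $|w|\le1$ and
\[
v(x)=\begin{cases}-x^2/(2c),& x/c\in[d-1,\,2d+1],\\ (c-x)\sqrt{2x/c},& x/c\in[d^2/2-1,\,2d^2+1].\end{cases}
\]
If $|x/c-\theta|\le1/(4d)$ initially, then $x/c$ alternates between these two disjoint intervals forever.
\end{lem}
\begin{proof}
Put $e=x/c-\theta$ and $z=x^+/c$. Then $2z=\theta^2-e^2+2w/c$, so $|2z-\theta^2|\le1/(12d^2)$. Hence $z$ lies in the second interval, and $\hat\theta=\sqrt{2z}$ satisfies $|\hat\theta-\theta|\le1/(12d^3)$. With the next disturbance $w'$, the following state obeys
\[
\Big|\frac{x^{++}}c-\theta\Big|=\Big|(\theta-\hat\theta)(z-1)+\frac{w'}c\Big|\le\frac1{6d}+\frac1c\le\frac1{4d}.\qedhere
\]
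\end{proof}

\begin{thm}\label{thm:upper}
If $1\le S\le\Delta$, then $V_S(1,\cP_\Delta)\le C\left(\Delta^2/S+\Delta^4/S^4\right)$.
\end{thm}
\begin{proof}
Put $h=\lceil2\Delta/S\rceil$, $B=200Sh$, $d=6h$ and $c=250d^2$. By adding $\Delta x$ to the input we may assume $a\in[0,Sh]$. We define the controller on disjoint regions of $x$, so that it needs no clock. Elsewhere it is arbitrary. The memory changes only in the second step.

At $x=1$, apply $u=-3B$. Then $x_1=a+w_0-3B\in[-4B,-2B]$.

On $[-4B,-2B]$, let $j\in\{0,\dots,Sh-1\}$ be nearest to $x+3B$, and write $j=sh+i$ with $0\le i<h$. Store $s$, and apply $u=-jx-X_i$, where $X_i=30B(i+1)$. We have $|x_1+3B-j|\le2$ and $|a-j|\le3$. Therefore
\[
x_2+X_i=(a-j)x_1+w_1=(a-j)(j-3B)+\varepsilon,\qquad|\varepsilon|\le7,
\]
and $|x_2+X_i|\le13B$.

The intervals $|x+X_i|\le13B$ are disjoint and lie in $[-43Bh,-17B]$. On them the controller reads $i$ from $x$ and $s$ from its memory, and so knows $j$. It forms $\hat a=j+(x+X_i)/(j-3B)$, which at $x=x_2$ satisfies $|\hat a-a|\le7/(2B)$. With $\mu_s=d+3-sh$, it applies $u=-\hat ax+c(\hat a+\mu_s)$. The number $\theta=a+\mu_s$ lies in $[d,d+h+5]\subseteq[d,2d]$, and
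\[
\Big|\frac{x_3}c-\theta\Big|\le\frac7{2B}+\frac{151h+1}c\le\frac1{4d}.
\]

On the two regions of Lemma \ref{lem:hold}, apply $u=\mu_sx+v(x)$. By that lemma the state stays in these regions from time $3$ on. The peak is at most $43Bh\vee c(2d^2+1)$, and $h\le3\Delta/S$ gives the result.
\end{proof}

\begin{coro}
For $\Delta^{2/3}\le S\le\Delta$,
\[
\frac{\Delta^2}{64\,S\ln(4\Delta/S)}\le V_S(1,\cP_\Delta)\le\frac{C\Delta^2}S.
\]
Moreover, a peak of order $\Delta$ from $x_0=1$ requires $\log_2\Delta$ bits of memory up to an additive constant, and that many suffice.
\end{coro}
\begin{proof}
In the stated range $\Delta^4/S^4\le\Delta^2/S$, so the bounds follow from Theorems \ref{thm:lower} and \ref{thm:upper}. The choice $S=\lfloor\Delta\rfloor$ gives a peak of order $\Delta$. Conversely, by Theorem \ref{thm:lower}, if $V_S/\Delta$ is bounded then so is $\Delta/S$.
\end{proof}

\section{Conclusions and Future Work}
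For convex sets of scalar systems with nonzero input gain, strong stabilizability marks the boundary between needing no memory and needing exactly one bit for recovery. Further memory is needed only to improve performance. On the pole-uncertainty benchmark from $x_0=1$, the peak is inversely proportional to the number of memory states, up to a logarithm, over the range $\Delta^{2/3}\le S\le\Delta$.

Theorem \ref{thm:main} is an existence result, and its exponent is far too large for practical use. The best exponent is open even for static feedback on the benchmark, where our bounds for $V_1(1,\cP_\Delta)$ are of order $\Delta^2/\log\Delta$ and $\Delta^4$. We also do not know whether systems with vector states can be stabilized with a number of bits that is independent of the size of the uncertainty set.

\appendices
\section{Proof of Lemma \ref{lem:cancel}}
For any choice of the $\nu_j$, the function $\Psi$ is analytic near $(1,0)$ and $\Psi(1,0)=1$. Set $y=1$. Every intermediate value in the composition is then a power series in $\delta$ with constant term $1$. At any such value, the derivative of a map $y\mapsto y+\nu_l\delta^ly^{1-q}$ also has constant term $1$.

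Replacing $\nu_j$ by $\nu_j+h$ changes the output of the map containing $\nu_j$ by $h\delta^j$ plus terms of higher order in $\delta$. The later maps preserve this leading term. So the coefficient of $\delta^j$ in $\Psi(1,\delta)$ increases by $h$, and the lower coefficients are unchanged.

Start with all $\nu_j=0$, and adjust $\nu_1,\nu_2,\dots,\nu_{q-2}$ in turn so that the coefficients of $\delta,\delta^2,\dots,\delta^{q-2}$ vanish. Then $|\Psi(1,\delta)-1|\le C|\delta|^{q-1}$ for small $\delta$. By analyticity, $|\Psi(y,\delta)-\Psi(1,\delta)|\le C|y-1|$ near $(1,0)$. Adding the two bounds proves the lemma. \qed

\end{document}
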